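# Reentrant asynchrony in strongly coupled excitatory neural networks with fast depressing synapses

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many times does the asynchronous state of a disordered excitatory network change stability as the coupling varies? We answer this for the degree based mean field network of Pittorino *et al.*, in the limit where the synaptic decay time $\tau$ vanishes, the coupling grows as $\tau^{-2}$, and $N\gg\log(1/\tau)$. The degree density $P$ has finite mean and vanishes near zero. For two classes of initial data, and over any fixed time horizon, the network reduces to one scalar delay equation. If $P$ is mildly regular and has all moments, the asynchronous solution loses and regains local stability infinitely many times. For smooth, rapidly decaying $P$ with a linear onset, the thresholds scale as $1/n^2$, and every second one creates a stable collective oscillation. A pure power law $k^{-\alpha}$ gives no transition on this scale if $2<\alpha<3$, and at least one if $\alpha>3$.

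---

Recurrent excitation combined with short-term synaptic depression can produce both steady firing and population bursts [1]. Pittorino *et al.* [2] simulated such a network with fast synapses and disordered in-degrees. They found a bursty phase separated by two transitions from a quasi-synchronous and an asynchronous one, and reported that their results persist for other degree distributions. This raises the question of whether asynchrony really sets in only once, and whether the answer depends on the degrees.

The stability of asynchronous firing is a classical subject [3], but presynaptic depression gives each neuron its own memory. The usual closure assumes Poisson spiking [4]. Gast *et al.* [5] showed that it can fail for heterogeneous deterministic neurons, and proposed approximations in its place. For identical stochastic neurons, Cormier *et al.* [6] proved a local stability criterion in the mean field limit and evaluated it numerically. With slower synapses, simulations indicate that broad degree distributions favor asynchrony [7]. Repeated changes of stability are known for oscillators with an imposed transmission delay [8].

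In this Letter we derive an exact closure at strong coupling, starting from the finite deterministic network. The model has no transmission delay, but depression generates one, and the degrees determine its distribution. The number of transitions is then controlled by the moments of $P$, and it can be infinite. Proofs are in the Supplemental Material (SM).

Between spikes, the neurons $i=1,\dots,N$ obey

$$\dot v_i=a-v_i+gk_iY,\qquad \dot y_i=-\frac{y_i}{\tau},\qquad \dot z_i=\frac{y_i}{\tau}-\frac{z_i}{\tau_R},\tag{1}$$

where $Y=N^{-1}\sum_i y_i$ and $\tau$ is the $\tau_{in}$ of Ref. [2]. The available resources are $x_i=1-y_i-z_i$. When $v_i$ reaches $1$, it is reset to $0$ and $y_i$ increases by $ux_i$. We fix $a>1$, $\tau_R>0$ and $0<u<1$, and put $b=1-u$.

In the disordered model the $k_i$ are independent, with a density $P$ that has finite mean and vanishes below some $k_->0$. Averages over $P$ are written $\langle\cdot\rangle$. Throughout, the network is studied in the limit

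$$\tau\to0,\qquad g=\lambda\,\tau_R/\tau^2,\qquad N/\log(1/\tau)\to\infty,\tag{2}$$

with $\lambda>0$ fixed. This is the strong coupling scale identified in Ref. [2]. Small $\lambda$ lies in the range where the time scale argument of that paper predicts irregular dynamics.

We use the rescaled field $E=g\tau Y$, and we take as a clock the delivered charge $q(t)=g\int_0^tY\,dt'$. Related changes of clock appear in Refs. [9,10].

*Mean Field.* As a benchmark, take $k_i=k_0$ and let all neurons fire together. Let $e_n$ and $w_n$ be the values of $k_0E$ and $k_0g\tau x$ just before the $n$th spike, and put $\ell=\lambda k_0$. In the clock $q$ the equations are smooth at $\tau=0$. Where $e_{n+1}>0$, the return map therefore converges locally in $C^1$ to

$$e_{n+1}=e_n+uw_n-1,\qquad w_{n+1}=bw_n+\ell\log(1+1/e_{n+1}).$$

At the fixed point the Jacobian has determinant $b$ and trace $2-u-4u\ell\sinh^2\frac1{2\ell}$. The fast periodic orbit of this map is thus linearly stable exactly when

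$$\ell\sinh^2\frac1{2\ell}<\frac{2-u}{2u}.\tag{3}$$

The left side decreases with $\ell$, so the orbit changes stability only once.

*Degree based Mean Field.* With disorder, the limit equation is

$$E'(q)=-1+\lambda\int_0^\infty\frac{K(r)}{E(q-r)}\,dr,\qquad K(r)=u\big\langle k\,b^{\lfloor kr\rfloor}\big\rangle .\tag{4}$$

Resources recover at rate $\lambda/E$ per unit charge, and $K$ is the probability density of the charge that elapses before their release. The asynchronous solution is $E=\lambda$. Equation (4) belongs to the class studied by Levin and Nohel [11].

We allow two kinds of initial data.

- A **kicked start** is any deterministic state with $v_i\in[0,1)$, $x_i,y_i,z_i\ge0$ and $Y(0)/\tau\to\infty$. It may be fully synchronized.
- A **prepared start** is specified by a continuous history $E^0$ on $(-\infty,0]$, bounded above and away from zero. The $v_i(0)$ are uniform, and independent of each other and of the degrees. The resources are given by $g\tau y_i(0)=E^0(0)$ and $g\tau x_i(0)=\lambda\int_0^\infty b^{\lceil k_ir-v_i(0)\rceil}dr/E^0(-r)$.

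**Theorem 1.** *Fix $\lambda$, $t_0>0$ and a start of either kind. There are constants $0<h<h'$ such that the following hold in probability in the limit (2), with (a) and (b) uniform in $t\in[\sqrt\tau,t_0]$.*

*(a) The empirical law of $(k_i,v_i(t))$ tends to $P(k)\,dk\,dv$.*

*(b) For every $L$, the uniform distance on $[-L,L]$ from $E(q(t)+\cdot)$ to the set of solutions $\mathbb R\to[h,h']$ of (4) tends to zero.*

*(c) For a prepared start, $E$ tends locally uniformly in $q$ to the solution of (4) with history $E^0$.*

Each neuron fires of order $1/\tau$ times before $t_0$, so the leak cannot simply be dropped. The proof shows that the disorder averages it out. By (a), the potentials stay uniformly distributed even when the field oscillates.

Let $D_\lambda(s)=\lambda s+\int_0^\infty e^{-sr}K(r)\,dr$. We call $\lambda$ **stable** if $D_\lambda$ has no zero with $\operatorname{Re}s\ge0$, and **unstable** if it has one with $\operatorname{Re}s>0$. Both notions carry over to the network.

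**Corollary.** *Take the limit (2).*

*(a) If $\lambda$ is stable, every prepared start with $\sup|E^0-\lambda|$ small enough satisfies*

$$\sup_{\sqrt\tau\le t\le t_0}\big|\tau_RY(t)/\tau-1\big|\to0\quad\text{in probability}.\tag{5}$$

*(b) If (4) has an exponentially orbitally stable periodic solution and $E^0$ is close enough to it, Theorem 1(b) holds with the set of its translates.*

*(c) If $\lambda$ is unstable, there are $\delta>0$ and histories arbitrarily close to $\lambda$ from which $|E-\lambda|$ exceeds $\delta$ with probability tending to one.*

*Phase diagram.* The transitions are governed by the function

$$S(\omega)=\Big\langle\frac{u^2k\sin(\omega/k)}{1-2b\cos(\omega/k)+b^2}\Big\rangle .\tag{6}$$

For regular $P$ and small $\lambda$, the field has a natural frequency close to $\sqrt{u\langle k\rangle/\lambda}$, and the sign of $S$ there decides whether it is damped. Finite moments make very short delays rare, which forces $S$ to oscillate. This is a form of the Sturm–Hurwitz principle [12].

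**Theorem 2.** *Let $k^2P(k)$ be absolutely continuous on $(0,\infty)$, with integrable derivative.*

*(a) If all moments of $P$ are finite, then intervals of stable $\lambda$ and intervals of unstable $\lambda$ both accumulate at $0$.*

*(b) Let $P$ be $C^\infty$ and proportional to $k^{-\alpha}$ for large $k$. Then all small $\lambda$ are stable if $\alpha\in(2,4)\cup(6,8)\cup\cdots$, and all small $\lambda$ are unstable if $\alpha\in(4,6)\cup(8,10)\cup\cdots$.*

*(c) Let $P$ be $C^\infty$ on $[k_-,\infty)$ and rapidly decreasing with all its derivatives, with $P(k_-)=0<P'(k_-)$. Then the changes of stability near $0$ occur at a decreasing sequence*

$$\lambda_n\sim\frac{u\langle k\rangle}{\pi^2k_-^2\,n^2}.\tag{7}$$

*For large $n$, the interval $(\lambda_{n+1},\lambda_n)$ is stable if $n$ is odd and unstable if $n$ is even. For large even $n$ and $\lambda$ slightly below $\lambda_n$, Eq. (4) has a nonconstant, exponentially orbitally stable periodic solution.*

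Part (a) covers the Gaussian of Ref. [2], once it is smoothly cut off at a small positive degree. By the Corollary, a network as in (a) shows any prescribed number of alternations as $g$ varies, provided it is far enough along the limit (2).

Very strong coupling, or a sufficient number of hubs, gives a global result.

**Theorem 3.** *(a) Suppose that $\lambda\ge\frac{2-u}{u}\langle1/k\rangle$, or that $S>0$ on $(0,\infty)$. Then (5) holds for every kicked or prepared start.*

*(b) If $P\propto k^{-\alpha}$ on $[k_-,\infty)$ with $2<\alpha<3$, then $S>0$ on $(0,\infty)$ and every $\lambda$ is stable.*

*(c) For the same power law with $\alpha>3$, and for any $P$ with $\langle k^3\rangle<\infty$, some $\lambda$ is unstable.*

For weak disorder, the uppermost threshold is explicit.

**Theorem 4.** *Let $P$ be supported in $[k_-,k_+]$, and let $\lambda_c$ be the supremum of the unstable $\lambda$. As $k_\pm\to k_0$,*

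$$\lambda_ck_0\to\frac{2u}{\pi^2(2-u)}.\tag{8}$$

Since $\sinh y>y$, the homogeneous threshold (3) exceeds (8) by a factor larger than $\pi^2/4$. For $u=1/2$ the two values are about $0.33$ and $0.068$. Removing the disorder after the limit (2) therefore does not recover the homogeneous threshold.

In summary, on the scale (2) the disordered network obeys a scalar delay equation. Depending on the degree distribution, its asynchronous state can change stability never, finitely often or infinitely often. The stability in Theorem 2 is local, so a stable window may also contain bursting attractors. We prove no rate of convergence in $\tau$, and we do not describe the chaos or the avalanche statistics observed in Ref. [2].

---

[1] M. Tsodyks, A. Uziel, and H. Markram, J. Neurosci. **20**, RC50 (2000).
[2] F. Pittorino, M. Ibáñez-Berganza, M. di Volo, A. Vezzani, and R. Burioni, Phys. Rev. Lett. **118**, 098102 (2017).
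[3] L. F. Abbott and C. van Vreeswijk, Phys. Rev. E **48**, 1483 (1993).
[4] M. Tsodyks, K. Pawelzik, and H. Markram, Neural Comput. **10**, 821 (1998).
[5] R. Gast, T. R. Knösche, and H. Schmidt, arXiv:2101.06057.
[6] Q. Cormier, E. Löcherbach, and V. Schmutz, arXiv:2607.16017.
[7] M. di Volo, R. Burioni, M. Casartelli, R. Livi, and A. Vezzani, Phys. Rev. E **90**, 022811 (2014).
[8] M. K. S. Yeung and S. H. Strogatz, Phys. Rev. Lett. **82**, 648 (1999).
[9] B. W. Knight, J. Gen. Physiol. **59**, 734 (1972).
[10] J. A. Carrillo, X. Dou, P. Roux, and Z. Zhou, arXiv:2404.13703.
[11] J. J. Levin and J. A. Nohel, J. Math. Anal. Appl. **8**, 31 (1964).
[12] A. Eremenko and D. Novikov, J. Math. Pures Appl. **83**, 313 (2004).
[13] O. Diekmann and M. Gyllenberg, J. Differential Equations **252**, 819 (2012).
[14] Z. Liu and P. Magal, arXiv:1811.12014.
[15] H. W. Stech, J. Math. Anal. Appl. **71**, 525 (1979); **109**, 472 (1985).
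[16] G. Gripenberg, S.-O. Londen, and O. Staffans, *Volterra Integral and Functional Equations* (Cambridge University Press, 1990).
[17] A. Erdélyi, *Asymptotic Expansions* (Dover, 1956).
[18] J. A. Yorke, J. Differential Equations **7**, 189 (1970).

---

# Supplemental Material

A bar denotes the average over neurons, $\imath$ the imaginary unit, and $*$ convolution. Kernels defined on $[0,\infty)$ are extended by zero. The kernel $K$ is positive and nonincreasing, decays exponentially, and has integral $1$. We put

$$A(r)=\int_r^\infty K=\Big\langle\int_0^1b^{\lceil kr-v\rceil}dv\Big\rangle,\qquad B(r)=b^{\lfloor k_-r\rfloor}\ge A(r).$$

## I. THE REDUCED EQUATION

### A. Sampling of the degrees

Let $\chi(\eta)=\langle e^{2\pi\imath\eta k}\rangle$, which vanishes at infinity. For $j\in\mathbb Z$, let

$$Z_j(\eta)=\overline{e^{2\pi\imath(jv_i(0)+\eta k_i)}}.$$

Then $\mathbb EZ_0=\chi$. For $j\ne0$ we have $|\mathbb EZ_j|\le|\chi|$ for a kicked start, and $\mathbb EZ_j=0$ for a prepared one.

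The function $Z_j-\mathbb EZ_j$ has Lipschitz constant at most $2\pi(\bar k+\langle k\rangle)$, which is bounded in probability. Take a grid of mesh $\epsilon$ in $[-\tau^{-2},\tau^{-2}]$. By Hoeffding's inequality, the probability that $|Z_j-\mathbb EZ_j|>\epsilon$ somewhere on the grid is $O(\epsilon^{-1}\tau^{-2}e^{-cN\epsilon^2})$. Hence, in the limit (2),

$$\sup_{|\eta|\le\tau^{-2}}|Z_j(\eta)-\mathbb EZ_j(\eta)|\to0\tag{S1}$$

in probability. Every sequence has a subsequence along which (S1) holds almost surely for all $j$. We fix such a subsequence and such a realization. The rest of the argument is deterministic.

### B. Exact identities

Put $w_i=g\tau x_i$ and $H=E+\bar w=g\tau(1-\bar z)$. Let $\phi_i$ be $v_i$ plus the number of spikes that neuron $i$ has emitted. Since $dt/dq=\tau/E$,

$$\phi_i'=k_i+\frac{\tau(a-v_i)}E,\qquad H'=-1+\frac{\lambda\bar z}{E}.\tag{S2}$$

Between spikes, $E'=-1$ and $w_i'=\lambda z_i/E$. A spike of neuron $i$ adds $uw_i/N$ to $E$ and multiplies $w_i$ by $b$. With $n_i(p,q)=\lfloor\phi_i(q)\rfloor-\lfloor\phi_i(p)\rfloor$, this gives

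$$w_i(q)=w_i(0)\,b^{n_i(0,q)}+\lambda\int_0^q b^{n_i(p,q)}\frac{z_i(p)}{E(p)}\,dp,\qquad b^{n_i(p,q)}\le B(q-p).\tag{S3}$$

For a prepared start, set $E=E^0$, $z_i=1$ and $\phi_i(p)=v_i(0)+k_ip$ for $p<0$. The first term in (S3) is then the same integral taken over $p<0$.

Integrating the equation for $H$, with $H(0)\le g\tau$, gives

$$q(t)\le\lambda(\tau_R+t)/\tau.\tag{S4}$$

Let $r_0=1$ for a kicked start, and $r_0=E^0(0)/2$ for a prepared one. Choose $0<h<r_0/2$, with $h\le\inf E^0$ in the prepared case, so small that

$$\lambda K(r_0)\log\frac{r_0}{2h}>2.\tag{S5}$$

Let $q_*$ be the first $q$ at which $E(q^-)=h$, or $q(t_0+1)$ if that comes sooner. Then $E\ge h$ on $[0,q_*]$.

### C. Averaging of the leak

By (S2),

$$\phi_i(q)=v_i(0)+k_iq+(a-\tfrac12)t-\zeta_i(q),\qquad \zeta_i(q)=\tau\int_0^q\frac{v_i-\frac12}{E}\,dp .$$

We claim that $\sup_{0\le q\le q_*}\overline{|\zeta_i(q)|}\to0$.

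Fix $\epsilon>0$ and a trigonometric polynomial $f$ of period $1$ and mean zero with $\int_0^1|v-\frac12-f(v)|\,dv\le\epsilon$. Let $J\subset[0,q_*]$ be an interval of length $L\ge1/k_-$. For small $\tau$ we have $k_i\le\phi_i'\le2k_i$, so

$$\int_J|v_i-\tfrac12-f(\phi_i)|\,dp\le\epsilon\,\frac{2k_iL+1}{k_i}\le3\epsilon L .$$

On $J$, the function $\phi_i(p)-k_ip$ is constant up to $O(\tau L)$, uniformly in $i$. For each harmonic $j\ne0$ of $f$, the Cauchy–Schwarz inequality over $i$ therefore gives

$$\overline{\Big|\int_Je^{2\pi\imath j\phi_i}\frac{dp}E\Big|}\le\frac1h\Big(\int_0^L\!\!\int_0^L|Z_0(j(p-p'))|\,dp\,dp'\Big)^{1/2}+O(\tau L^2).$$

The right side depends neither on the position of $J$ nor on the field. By (S1) and the decay of $\chi$, its limit as $\tau\to0$ is $o(L)$ for large $L$.

Choose $L$ large and then $\tau$ small. Each block $J$ then contributes at most $4\epsilon\tau L/h$ to $\overline{|\zeta_i|}$. By (S4) there are $O(1/(\tau L))$ blocks, and a final incomplete block contributes $O(\tau L)$. The total is $O(\epsilon)+o(1)$, which proves the claim.

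### D. Distribution of the potentials

Call a sequence $q=q_\tau\in[0,q_*]$ *admissible* if the start is prepared or if $q_\tau\to\infty$. Along such a sequence, for fixed $\eta$ and $j\neq0$,

$$\Big|\overline{e^{2\pi\imath(\eta k_i+jv_i(q))}}\Big|\le|Z_j(\eta+jq)|+2\pi|j|\,\overline{|\zeta_i(q)|}\to0,$$

by (S1) and (S4). For $j=0$ the average tends to $\chi(\eta)$. Thus the empirical law of $(k_i,v_i(q))$ tends to $P(k)\,dk\,dv$.

For fixed $r$ we have $n_i(q-r,q)=\lceil k_ir-v_i(q)+O(\tau)\rceil$. The function $b^{\lceil kr-v\rceil}$ is continuous almost everywhere for the limit law, so

$$A_N(q-r,q):=\overline{b^{n_i(q-r,q)}}\to A(r).\tag{S6}$$

By monotonicity the convergence is locally uniform in $r$. Since it holds along every admissible sequence, it also holds for left limits in $q$.

### E. Lower bound on the field

Suppose that $E(q_*^-)=h$ along a subsequence. The field decreases with slope at most $1$, so $q_*\ge E(0)-h>r_0$, and both $q_*$ and $q_*-h$ are admissible. For the same reason, $E(q_*-r)\le h+r$ for $0<r\le r_0$.

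On this interval (S3) gives $\bar w\le\bar w(0)B(q_*-r_0)+O(1)=o(g\tau)$. Hence $\bar z\to1$ uniformly there.

The jumps of $E$ in $(q_*-h,q_*)$ add up to $2h-E(q_*-h)\le h$. However, the resources recovered during $[q_*-r_0,q_*-h]$ alone contribute to these jumps at least

$$\lambda\int_h^{r_0}\frac{A_N(q_*-r,q_*-h)-A_N(q_*-r,q_*^-)}{h+r}\,dr-o(1).$$

By (S6), the numerator tends to $A(r-h)-A(r)\ge hK(r_0)$. By (S5), the whole expression has a limit larger than $2h$. This is a contradiction. Thus $E\ge h$ up to time $t_0+1$ for all small $\tau$.

### F. Proof of Theorem 1

We now have $q\ge ht/\tau$ and $\bar w\le\bar w(0)B(q)+\lambda\|B\|_1/h$. Also $\tau\dot H\le\lambda+\bar w-H$ by (S2). Therefore

$$H(t)\le C+CH(0)e^{-ct/\tau},\qquad H(0)=O(1/\tau).$$

So $E\le H\le h'$ for $t\ge\sqrt\tau/2$, with a suitable constant $h'$. For a prepared start this holds for all $t\ge0$, and we take $h'\ge\sup E^0$. In these ranges $\bar z\to1$ uniformly.

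For a kicked start, extend $E$ to $q<0$ by the constant $E(0)$. Equations (S3) and (S6), with the integrable bound $B$, give $\bar w=\lambda A*(1/E)+o(1)$ uniformly in the same ranges. Put $\tilde E=H-\lambda A*(1/E)$. Since $A(0)=1$ and $A'=-K$, Eq. (S2) yields

$$\tilde E=E+o(1),\qquad \tilde E'=-1+\lambda K*(1/E)+o(1).$$

Take any $t_\tau\in[\sqrt\tau,t_0]$ and put $q_\tau=q(t_\tau)$. By the Arzelà–Ascoli theorem, $E(q_\tau+\cdot)$ has a locally uniformly convergent subsequence. By dominated convergence, every such limit is a solution $\mathbb R\to[h,h']$ of (4). This proves (b), and Sec. I D proves (a).

For a prepared start, the same argument applies to every $q_\tau\to\infty$ with $q_\tau\le q(t_0)$. It also applies without a shift, where Gronwall's inequality shows that the limit is unique. This proves (c). ∎

## II. STABILITY IN THE NETWORK

### A. Standard results

With $\xi=1-\lambda/E$, Eq. (4) becomes $E'=-K*\xi$, or

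$$\lambda\xi'=-(1-\xi)^2\,K*\xi.\tag{S7}$$

Fix $\gamma>0$ with $e^{\gamma r}K\in L^1$. We use the space of continuous histories with $e^{\gamma p}\xi(p)\to0$ as $p\to-\infty$, normed by $\sup_{p\le0}e^{\gamma p}|\xi(p)|$. The right side of (S7) is a polynomial map on this space. We use three known results.

1. *Linearized stability* [13,14]. If $\lambda$ is stable, then $\xi=0$ is locally exponentially stable.

2. *Hopf bifurcation* [14,15]. Suppose that at $\lambda_*$ the only zeros of $D_\lambda$ in $\operatorname{Re}s\ge0$ are a simple pair $\pm\imath\omega_*$, which crosses the axis at nonzero speed. Then there is a smooth branch of periodic solutions $\xi=2\epsilon\cos\omega q+O(\epsilon^2)$ with
$$\lambda=\lambda_*+\lambda^{(2)}\epsilon^2+o(\epsilon^2),\qquad\omega=\omega_*+\omega^{(2)}\epsilon^2+o(\epsilon^2).$$
If $\lambda^{(2)}\ne0$ and the branch lies on the unstable side, its small members are exponentially orbitally stable.

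3. *Paley–Wiener theorem* [16, Ch. 3]. Let $\lambda R'=-K*R$ on $[0,\infty)$, with $R(0)=1$. If $c\ge0$ and $D_\lambda$ has no zero in $\operatorname{Re}s\ge c$, then $e^{-cq}R\in L^1$.

### B. Proof of the Corollary

For (a) and (b), let $\Gamma$ be the stable equilibrium or periodic orbit. Let $d(q)$ be the distance from $\Gamma$ of the history of $\xi$ at $q$, in the weighted norm. There is $\epsilon>0$ such that solutions of (S7) with $d(0)\le\epsilon$ satisfy $d(q)\le Ce^{-cq}d(0)$. In particular, a solution on $\mathbb R$ with $d\le\epsilon$ on $(-\infty,0]$ lies on $\Gamma$.

Prepare the network with $Cd(0)<\epsilon/2$. Suppose that, along a subsequence, its distance from $\Gamma$ first reaches $\epsilon$ at some $q_\tau\le q(t_0)$. Theorem 1(c) forces $q_\tau\to\infty$. For uniformly bounded histories, locally uniform convergence implies convergence in the weighted norm. Section I F therefore gives a solution on $\mathbb R$ with $d\le\epsilon$ on $(-\infty,0]$ and $d(0)=\epsilon$, which is impossible. So the network stays within $\epsilon$ of $\Gamma$, and all the limits in Theorem 1(b) lie on $\Gamma$.

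For (c), note that $D_\lambda$ has finitely many zeros in $\operatorname{Re}s\ge0$. Let $s_1$ be one with maximal real part $\nu>0$. On $q\le0$ consider

$$\xi=\epsilon\operatorname{Re}e^{s_1q}+\lambda^{-1}R*\big[(2\xi-\xi^2)\,K*\xi\big].$$

On the ball $\sup e^{-\nu q}|\xi|\le2\epsilon$, the bracket is $O(\epsilon^2e^{2\nu q})$. Since $e^{-2\nu q}R\in L^1$, the right side is a contraction of this ball for small $\epsilon$. Its fixed point solves (S7), tends to $0$ at $-\infty$, and has $\xi(0)\ge\epsilon/2$. Apply Theorem 1(c) to the histories $\lambda/(1-\xi(\cdot-L))$ with $L$ large. ∎

## III. PHASE DIAGRAM

### A. The characteristic function

Put $c_j=u^2b^{j-1}$ and $m=u\langle k\rangle$. The measure $\mu=-dK=\sum_{j\ge1}c_j\langle k\,\delta_{j/k}\rangle$ has mass $m$, a density and an exponential tail. With $\rho(\theta)=\theta^{-3}P(1/\theta)$, its Laplace transform is

$$M(s)=\sum_{j\ge1}c_j\langle ke^{-js/k}\rangle=\sum_{j\ge1}c_j\int_0^{1/k_-}\rho(\theta)e^{-js\theta}\,d\theta .$$

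Summing the series gives $-\operatorname{Im}M(\imath\omega)=S(\omega)$. Hence $S$ is real analytic, and $S'(0)=\int K=1$.

We have $D_\lambda(0)=1$ and $D_\lambda(s)=s(\lambda-F(s))$, where $F(s)=(M(s)-m)/s^2$. Write

$$G(\omega):=F(\imath\omega)=\Lambda(\omega)+\imath\frac{S(\omega)}{\omega^2},\qquad \Lambda(\omega)=\frac{m-\operatorname{Re}M(\imath\omega)}{\omega^2}.$$

The function $\Lambda$ is continuous and positive on $[0,\infty)$, and $\Lambda\sim m/\omega^2$ at infinity. On the imaginary axis,

$$D_\lambda(\imath\omega)=\frac{S(\omega)}\omega+\imath\omega\,(\lambda-\Lambda(\omega)).\tag{S8}$$

If (S8) never vanishes, let $\Delta$ be the change of its argument over $[0,\infty)$. By the argument principle, $D_\lambda$ then has $\frac12-\Delta/\pi$ zeros in $\operatorname{Re}s>0$.

**Lemma 1.** *If $0<\omega_1<\omega_2$ and $S(\omega_1)S(\omega_2)<0$, there are unstable $\lambda$ arbitrarily close to $\Lambda([\omega_1,\omega_2])$.*

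*Proof.* For small $\epsilon>0$, the function $F(\epsilon+\imath\omega)$ has positive real part on $[\omega_1,\omega_2]$, and its imaginary part changes sign. It therefore takes a positive real value, which is an unstable $\lambda$. ∎

**Lemma 2.** *Under the regularity assumption of Theorem 2, the equation $\Lambda(\omega_\lambda)=\lambda$ has a unique solution for small $\lambda$. It increases continuously to infinity as $\lambda\downarrow0$. Such a $\lambda$ is stable if $S(\omega_\lambda)>0$, and unstable if $S(\omega_\lambda)<0$.*

*Proof.* The function $k^2P$ has a limit at infinity, which is zero because the mean is finite. Integration by parts gives

$$\omega\frac{d}{d\omega}\langle k\cos(\omega/k)\rangle=\int(k^2P)'\cos(\omega/k)\,dk .$$

This is bounded, and it tends to zero by the Riemann–Lebesgue lemma. Summing over $j$ gives $\omega\frac d{d\omega}\operatorname{Re}M(\imath\omega)\to0$, so $\Lambda'\sim-2m/\omega^3$. This proves the claims about $\omega_\lambda$.

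The curve (S8) starts at $1$. It lies in the lower half-plane for $0<\omega<\omega_\lambda$, and in the upper half-plane afterwards. So $\Delta=\pi/2$ if $S(\omega_\lambda)>0$, and $\Delta=-3\pi/2$ if $S(\omega_\lambda)<0$. ∎

### B. Moments and sign changes

**Lemma 3.** *If $S$ has exactly $n<\infty$ sign changes on $(0,\infty)$, then $\langle k^{2n+3}\rangle=\infty$.*

*Proof.* Let the sign changes be at $\omega_1,\dots,\omega_n$, and put $\Pi(\omega)=\omega\prod_l(\omega_l^2-\omega^2)$. Then $\Pi S\ge0$ on $\mathbb R$. Consequently

$$I_\epsilon=\int_{\mathbb R}\Pi(\omega)S(\omega)e^{-\epsilon^2\omega^2}d\omega$$

is positive and increases as $\epsilon\downarrow0$.

Recall that $S(\omega)=\int\sin(\omega r)\,\mu(dr)$. For odd $l$,

$$\int_{\mathbb R}\omega^l\sin(\omega r)\,e^{-\epsilon^2\omega^2}d\omega=r^{-l-1}f_l(r/\epsilon),$$

where $f_l$ is a polynomial times a Gaussian. Moreover $\int r^{-l-1}\mu(dr)\le u\langle k^{l+2}\rangle$. If $\langle k^{2n+3}\rangle$ were finite, dominated convergence for each odd $l\le2n+1$ would give $I_\epsilon\to0$, a contradiction. ∎

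### C. Proof of Theorem 2

(a) By Lemma 3, $S$ changes sign infinitely often. Since $S$ is analytic, the sign changes tend to infinity. Now apply Lemma 2.

(b) Here $\rho$ is smooth on $(0,\infty)$, has bounded support, and equals $c\,\theta^{\alpha-3}$ near $0$. The endpoint expansion of Fourier integrals [17] gives

$$\int\rho(\theta)e^{\imath\omega\theta}d\theta\sim c\,\Gamma(\alpha-2)\,e^{\imath\pi(\alpha-2)/2}\,\omega^{2-\alpha}.$$

Summing over $j$ shows that $S$ eventually has the sign of $-\sin(\pi\alpha/2)$. Lemma 2 completes the proof.

(c) Now $\rho$ is smooth on $[0,1/k_-]$ and flat at $0$. It vanishes at $1/k_-$ with slope $-\kappa<0$. Repeated integration by parts gives

$$M(\imath\omega)=-\frac{\kappa}{\omega^2}\sum_j\frac{c_j}{j^2}e^{-\imath j\omega/k_-}+O(\omega^{-3}).\tag{S9}$$

The same calculation for $\theta\rho(\theta)$ shows that (S9) may be differentiated, with the same remainder. Using $j^{-2}=\int_0^1t^{j-1}\log(1/t)\,dt$, we find

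$$\sum_j\frac{c_j}{j^2}\sin jx=u^2\sin x\int_0^1\frac{\log(1/t)\,dt}{|1-bte^{\imath x}|^2},$$

which is $\sin x$ times a smooth positive function.

The large zeros of $S$ are therefore simple and lie at $\omega_n=n\pi k_-+O(1/n)$, with $|S'(\omega_n)|\asymp n^{-2}$. On $(\omega_n,\omega_{n+1})$ the sign of $S$ is $(-1)^{n+1}$. With $\lambda_n=\Lambda(\omega_n)$, Lemma 2 gives (7) and the stated alternation.

At $\lambda_n$ the only imaginary zeros are $\pm\imath\omega_n$. There are no zeros to their right, because $\lambda_n$ is a limit of stable values. Since $|\operatorname{Im}G'(\omega_n)|\asymp n^{-4}$, the pair is simple, and $ds/d\lambda=\imath/G'(\omega_n)$ has nonzero real part. The Hopf theorem applies.

It remains to find the direction of the branch. Let $\xi_j$ be the Fourier coefficients of the periodic solution, with $\xi_1=\epsilon$. From $E=\lambda/(1-\xi)$ and $E'=-K*\xi$ we get $\xi_0=0$ and

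$$\lambda(\xi+\xi^2+\xi^3+\cdots)_j=G(j\omega)\,\xi_j\qquad(j\ne0).$$

To leading order, $j=2$ gives $\xi_2=-\epsilon^2/(1-G(2\omega_n)/\lambda_n)$. Then $j=1$ gives

$$G'(\omega_n)\,\omega^{(2)}=\lambda^{(2)}+\lambda_n\beta,\qquad \beta=3-\frac{2}{1-G(2\omega_n)/\lambda_n}.\tag{S10}$$

By (S9), $G(2\omega_n)/\lambda_n=\frac14+O(n^{-2})$, so $\beta=\frac13+O(n^{-2})$. The imaginary part of (S10) gives $\omega^{(2)}=O(1)$. Since $\Lambda'(\omega_n)=O(n^{-3})$, the real part gives

$$\lambda^{(2)}=-\tfrac13\lambda_n+O(n^{-3})<0 .$$

The branch lies below $\lambda_n$, which is the unstable side when $n$ is even. ∎

### D. Proof of Theorem 3

(a) By Theorem 1(b), it suffices to show that every solution $E:\mathbb R\to[h,h']$ of (4) equals $\lambda$. Put

$$r_1=\int_0^\infty rK\,dr=\int_0^\infty A\,dr=\frac{2-u}{2u}\langle1/k\rangle .$$

First let $\lambda\ge2r_1$. We use a slope estimate in the manner of Ref. [18]. Let $E_-=\inf E$ and $E_+=\sup E$. Then $-\sigma_-\le E'\le\sigma_+$, where

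$$\sigma_-=1-\lambda/E_+<1,\qquad\sigma_+=\lambda/E_--1 .$$

Each of $E_\pm$ is attained at $q=0$ by a limit of translates of $E$, and there $\lambda K*(1/E)=1$. In particular $E_-\le\lambda\le E_+$.

At the minimum, $E(-r)\le E_-+\sigma_-r$, so Jensen's inequality gives $\lambda\le E_-+\sigma_-r_1$. Hence $E_->r_1$ and $\sigma_+\le\sigma_-r_1/E_-$. At the maximum, $1/E(-r)\le1/E_++\sigma_+r/(E_-E_+)$, which gives $\sigma_-\le\sigma_+r_1/E_-$. Together these force $\sigma_\pm=0$.

Now let $S>0$. We use the positive kernel method [11,16]. With $\Phi=E-\lambda\log E$ we have $\Phi'=-\xi\,K*\xi$. Put $\xi_L=\xi\,1_{[-L,L]}$. Plancherel's theorem gives

$$Q_L:=\int\xi_L\,K*\xi_L=\frac1{2\pi}\int\frac{S(\omega)}{\omega}|\hat\xi_L(\omega)|^2d\omega,$$

while integration of $\Phi'$ gives

$$Q_L\le\Phi(-L)-\Phi(L)+r_1\|\xi\|_\infty\sup_{q\le-L}|\xi(q)|.\tag{S11}$$

Let $\psi$ be a Schwartz function whose Fourier transform has compact support. Then $|\hat\psi|^2\le C_\psi S(\omega)/\omega$, and Fatou's lemma yields

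$$\|\psi*\xi\|_2^2\le C_\psi\liminf_{L\to\infty}Q_L<\infty .$$

Since $\psi*\xi$ is Lipschitz, it vanishes at $\pm\infty$. Such convolutions approximate the Lipschitz function $\xi$ uniformly, so $\xi$ also vanishes at $\pm\infty$. Now (S11) gives $Q_L\to0$. Hence $\psi*\xi=0$ for every such $\psi$, and $\xi=0$.

(b) Here $\rho\propto\theta^{\alpha-3}$ is strictly decreasing on $(0,1/k_-]$. It is a positive mixture of the indicators of $(0,\theta]$, with a mixing measure of full support. Their sine transforms are $(1-\cos\omega\theta)/\omega\ge0$, so $S>0$. The curve (S8) then stays in the right half-plane, and $\Delta=\pi/2$ for every $\lambda$.

(c) For $\alpha>3$ and $\omega=2\pi jk_-$, integration by parts gives

$$\int\rho(\theta)\sin\omega\theta\,d\theta=-\frac1\omega\int_0^{1/k_-}\rho'(\theta)(1-\cos\omega\theta)\,d\theta<0 .$$

Thus $S(2\pi k_-)<0$, whereas $S>0$ just to the right of $0$. If instead $\langle k^3\rangle<\infty$, then $S$ changes sign by Lemma 3. In both cases Lemma 1 applies. ∎

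### E. Proof of Theorem 4

We have

$$m-M(\imath\omega)=\Big\langle k\,\frac{u(1-e^{-\imath\omega/k})}{1-be^{-\imath\omega/k}}\Big\rangle .$$

The fraction runs over the circle with diameter $[0,2u/(2-u)]$, and it reaches the right endpoint at $\omega=\pi k$. Hence, for $\omega\ge\pi k_-$,

$$\Lambda(\omega)\le\lambda_+:=\frac{2u\langle k\rangle}{(2-u)\pi^2k_-^2}.$$

By (6), $S>0$ on $(0,\pi k_-]$. For $\lambda>\lambda_+$, the curve (S8) thus has positive real part up to $\pi k_-$ and positive imaginary part afterwards. So $\Delta=\pi/2$, and $\lambda_c\le\lambda_+$.

If $k_+<2k_-$, then (6) also gives $S(\pi k_+)<0$. By Lemma 1, $\lambda_c\ge\min_{[\pi k_-,\pi k_+]}\Lambda$. As $k_\pm\to k_0$, both bounds tend to $2u/(\pi^2(2-u)k_0)$. ∎
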